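# The Minimax Error of Latent Probit Models with Unknown Sparse Domain Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent probit model (LPM) of Han, Liao and Carin links $M$ classification tasks through sparse domain transforms and a common $s$-sparse classifier in $\mathbb R^p$. Their bound on the error of the classifier assumes that the transforms and the real-valued latent responses are given. We remove both assumptions. For transforms that sparsity identifies, we determine up to constant factors the minimax error from $L\ge s\ln^2(ep)$ binary labels per task and polynomially many unlabeled examples. The result holds for all $M$ and all $s\le p$. The squared error has four regimes, and it eventually decays as $M^{-1/(2s)}$, whereas it decays as $M^{-1}$ when the transforms are given. The rate $s/(ML)$ is recovered when the magnitudes of the nonzero weights are separated.

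## 1. Introduction

Several related classification problems can be solved one at a time or together. The case for multitask learning (MTL) is that a label collected for one task can stand in for a label missing from another (Baxter, 2000). When the tasks have different feature spaces, this exchange passes through maps between the spaces, and the maps must themselves be learned.

Han et al. (2012) proposed the LPM for this situation. Their Theorem 1 bounds the error of a Lasso estimate of the shared classifier. For well-conditioned data it gives a squared error of order $s(1+c_0^2s)\ln p/n_t$, where $n_t$ is the total number of labels and $c_0$ is a data-dependent cone constant. In that bound all labels count equally, whichever task they come from. The estimator, however, uses the true transforms and the latent responses, and the model supplies neither.

Later work gives sharper results when the features are in a common coordinate system. Bellec et al. (2018) obtain the optimal Lasso rate. Plan & Vershynin (2013) and Matsumoto & Mazumdar (2025) estimate sparse classifiers from binary labels, and Chen & Mazumdar (2026) find the optimal dependence on the signal strength in logistic regression. Cai et al. (2026) give sharp rates for a subspace shared by many tasks. For unknown transforms, Sturma et al. (2023) prove identifiability through independent component analysis, which does not apply to the Gaussian latent features of the LPM.

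Sparsity can identify a transform only up to the order and signs of its columns, separately in each task. The closest results are therefore those on orbit recovery and deconvolution. For a fixed group, the degrees of the invariant polynomials govern the sample complexity (Bandeira et al., 2017; Abbe et al., 2018; Bandeira et al., 2023). Dou et al. (2022) track the dimension for rotations of the circle. Hundrieser et al. (2025) prove the rate $n^{-1/(2k)}$ for $k$ equally weighted atoms, with constants that depend on $k$. Without a bound on the number of atoms, the rates are logarithmic (Dedecker & Michel, 2013; Rigollet & Weed, 2019). Y. Han & Niles-Weed (2024) compare a randomly permuted sample with an independent one. To our knowledge, the minimax rate under signed permutations was not known when the sparsity, the dimension and the number of tasks all vary.

In this paper we find that rate for the LPM. Our theorem differs from that of Han et al. (2012) in three respects. First, the estimator uses only observed features and binary labels. Second, the bound is a deterministic function of $(M,L,s,p)$. Third, it comes with a matching lower bound, which holds however many unlabeled examples are available.

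## 2. The Latent Probit Model

We use the centered form of the model analyzed by Han et al. (2012), and write $p$ for their latent dimension $F_0$. The parameters are a classifier $w\in\mathbb R^p$, transforms $F_m\in\mathbb R^{D_m\times p}$ for $m=1,\dots,M$, and a known noise level $\eta>0$. Each example of task $m$ is generated independently as follows.

1. Draw latent features $\mathbf s\sim\mathcal N(0,I_p)$.
2. Draw observed features $x\sim\mathcal N(F_m\mathbf s,\eta I)$.
3. For a labeled example, draw $z\sim\mathcal N(w^T\mathbf s,1)$ and observe $y=\operatorname{sign}z$.

Each task has $L\ge2$ labeled and $N$ unlabeled examples. Put $n_t=ML$ and $D=\max_mD_m$, and let $|\cdot|$ be the Euclidean norm.

Fix $\kappa,R\ge1$. We assume $\|w\|_0\le s$ and $|w|\le R$. Let $t_j(u)$ be the distance from $u$ to the set of $j$-sparse vectors. A transform $F$ is *admissible* if

- **(F1)** each column has at most $d$ nonzero entries;
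- **(F2)** $F^TF\succeq\eta\kappa^{-2}I$, and each row has squared norm at most $\eta\kappa^2$;
- **(F3)** $t_d(Fu)\ge\sqrt\eta\,\kappa^{-1}t_1(u)$ for all $u\in\mathbb R^p$.

Condition (F3) says that mixing columns destroys their sparsity. It is a quantitative form of the identification principle of Spielman et al. (2012). For example, suppose that every column has at least $2d/3$ entries of size at least $\sqrt{6\eta/d}/\kappa$ in rows where the other columns vanish. Deleting $d$ rows leaves all columns but one with at least $d/6$ of these entries, so (F3) holds.

Some condition of this kind is needed, because $(\{F_mO^T\},Ow)$ and $(\{F_m\},w)$ generate the same data for every orthogonal $O$. Signed permutation matrices $G$ also preserve sparsity and admissibility. The appropriate loss is therefore
$$\operatorname{dist}(\widehat w,w)=\min_G|\widehat w-Gw|,$$
which is the Euclidean distance between the sorted absolute values of $\widehat w$ and $w$.

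## 3. Theoretical Analysis of the LPM

We want to know how much the tasks can help one another once their transforms have to be learned. The answer depends on an effective number of tasks,
$$\nu=M\min\Big\{\frac{s^2}{p},\ 1+\frac{s}{L^{1/3}}\Big\}.$$
For $\nu>1$ put $\ell=\ln(e\nu)$ and $k=\min\{s,\ell\}$. Define
$$\psi(\nu)=\begin{cases}\ln(e/\nu),&\nu\le1,\\[1mm] \dfrac{\min\{k,\ \ln(ep/k)\}}{k^2}\ \nu^{-1/(2s)},&\nu>1.\end{cases}$$
The positive constants $c$ and $C$ may change from line to line. They depend at most on $\kappa$ and $R$.

**Theorem 1.** *Let $1\le s\le p$ and $M\ge1$, and suppose that admissible transforms of the given sizes exist.*

*(a) Suppose that*
$$N\ge C\,n_t\,p\,d^2\ln(eDM).\tag{1}$$
*For every $w$ as above and all admissible transforms, the output of Algorithm 1 satisfies, with probability at least $0.9$,*
$$\operatorname{dist}^2(\widehat w,w)\le C\,\frac sL\,\psi(\nu).$$

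*(b) Suppose that $L\ge s\ln^2(ep)$. For every $N$ and every estimator, there are such a $w$ and admissible transforms for which, with probability at least $1/3$,*
$$\operatorname{dist}^2(\widehat w,w)\ge c\,\frac sL\,\psi(\nu).$$

The proof is in the Appendix. When $2\le s\le\sqrt p$ we have $\nu=Ms^2/p$, and the theorem reads as follows.

| Number of tasks | Order of the minimax squared error |
|---|---|
| $\nu\le1$ | $s\ln(e/\nu)/L$ |
| $0\le\ln\nu\le\min\{s,\ln p\}$ | $s/(L\ln(e\nu))$ |
| $\ln p\le\ln\nu\le s$ | $s\ln p/(L\ln^2\nu)$ |
| $\ln\nu\ge s$ | $\min\{1,(\ln p)/s\}\,\nu^{-1/(2s)}/L$ |

The first $p/s^2$ tasks remove the logarithmic cost of the ambient dimension. Further tasks give only logarithmic gains until $\nu$ is exponential in $s$. The squared logarithm in the third row is faster than the rate of Gaussian deconvolution from independent observations. Our estimator obtains it by multiplying statistics of different coordinates within one task.

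The error is not a function of $n_t$ alone. For fixed $s$, $p$ and $L$, its square decays as $M^{-1/(2s)}$. Thus no estimator attains the pooled rate of Han et al. (2012) uniformly without knowledge of the transforms.

The sparsity of the transforms has two roles. It makes $w$ identifiable, and through (1) it makes the number of unlabeled examples logarithmic in the observed dimension. Once (1) holds, $d$ has no further effect on the rate.

The hard classifiers in part (b) have many weights of nearly equal size. When the weights are separated, the pooled rate returns, without the factor $(1+c_0^2s)\ln p$.

**Theorem 2.** *Assume (1) and admissible transforms. Suppose that $w$ has exactly $s$ nonzero entries, whose magnitudes differ from each other and from zero by at least $C\sqrt{\ln(epM)/L}$. Then there is an estimator with $\operatorname{dist}^2(\widehat w,w)\le Cs/n_t$ with probability at least $0.9$.*

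## 4. Parameter Estimation

We fit each transform to unlabeled data, and then fit the classifier to statistics whose means are unchanged by signed permutations. Dividing $x$ by $\sqrt\eta$, we take $\eta=1$.

**Estimation of Domain Transforms**

Let $\widehat\Sigma_m$ be the average of $xx^T$ over the unlabeled examples of task $m$. Let $\widehat F_m$ minimize the largest absolute entry of $\widehat\Sigma_m-I-FF^T$ among matrices satisfying (F1). Replace each labeled $x$ by
$$v=\frac{\widehat F_m^+x+\epsilon}{\sqrt{1+4\kappa^2}},\qquad \epsilon\sim\mathcal N\big(0,\ 4\kappa^2I-(\widehat F_m^T\widehat F_m)^{-1}\big),\tag{2}$$
where $\widehat F_m^+$ is the pseudoinverse and $\epsilon$ is fresh noise. If this covariance is undefined or not positive semidefinite, we output $0$.

Put
$$\theta(w)=\frac{w}{\sqrt{(1+4\kappa^2)(1+|w|^2)}},\qquad\sigma=\frac6{\sqrt{\lfloor L/2\rfloor}},\qquad a=\frac{\theta(w)}\sigma.$$
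Let $\mathcal B$ be the set of vectors $\theta(w')/\sigma$ for which $|w'|\le R$ and $w'$ is nonnegative, nonincreasing and $s$-sparse. By symmetry we may assume $a\in\mathcal B$. The inverse of $\theta(\cdot)$ is $C$-Lipschitz on the image of the ball of radius $R$. It therefore suffices to find $\widehat a\in\mathcal B$ with $|\widehat a-a|^2\le Cs\psi(\nu)$.

**Estimation of Invariant Functions**

Let $\zeta\in\mathbb C^p$ have independent standard complex Gaussian entries, so that $\mathbb E|\zeta_j|^2=1$. Let $f$ be an entire function on $\mathbb C^p$ that is invariant under signed permutations and is $O(e^{|z|^2/5})$. Lemma 2 constructs an estimate of $f(a)$ from the pairs $(v,y)$ of one task. Write $\overline f$ for its average over the tasks. In the ideal model of Lemma 1,
$$\mathbb E\overline f=f(a),\qquad\operatorname{Var}\overline f\le M^{-1}\,\mathbb E|f(a+\zeta)-f(a)|^2.\tag{3}$$

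**Estimation of the Probit Classifier**

We use two criteria. For $T\ge1$, let $K_T$ be the probability density proportional to $(\sin(Tx)/(Tx))^4e^{-x^2/8}$, and let $\Gamma$ be its distribution function. Set
$$S_x(b)=\sum_{j\le p}\sum_\pm\Gamma(x\pm b_j),\qquad\rho_b(x)=se^{-|x|}+\sum_{j\le s}\sum_\pm e^{-|x\pm b_j|}.$$
The *counting criterion* is
$$Q(b)=\int_{|x|\ge\tau}\frac{|\overline{S_x}-S_x(b)|^2}{\rho_b(x)}\,dx.$$
Let $e_{r,u}(b)$ be the $r$-th elementary symmetric polynomial of the $p$ numbers $1-\cos(ub_j)$. The *product criterion* is
$$\Psi(b)=\sum_{r=1}^J\int_0^U|\overline{e_{r,u}}-e_{r,u}(b)|\,\frac{du}u.$$
Both criteria are lower semicontinuous on the compact set $\mathcal B$. In the algorithm, $C_*$ is a large absolute constant and $c_*$ is a small one.

**Algorithm 1** Learning the classifier of the LPM

1. Compute the $\widehat F_m$ and the vectors (2).
2. Choose $\widehat a\in\mathcal B$ by the first rule that applies.
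   - (i) If $\nu\le1$, minimize $Q$ with $T=1$ and $\tau^2=16\ln(1/\nu)$.
   - (ii) If $\ell\le C_*\min\{s,\ln(ep)\}$, minimize $Q$ with $T^2=\max\{1,c_*\ln\nu\}$ and $\tau=0$.
   - (iii) If $s\le\ln(ep)$, minimize $\Psi$ with $J=1$ and $U^2=s$.
   - (iv) Otherwise let $J$ be the largest integer in $[1,p]$ with $J\ln(ep/J)\le\min\{s,\ell/C_*\}$, and minimize $\Psi$ with $U^2=\ln(ep/J)$.
3. Return $\widehat w=\theta^{-1}(\sigma\widehat a)$.

## 5. Conclusions

We have determined the minimax error of the shared classifier in the LPM when only features and binary labels are observed. Sparse transforms reduce the ambiguity in each task to a signed permutation, and this remaining ambiguity sets the worst-case value of additional tasks. We do not claim that Algorithm 1 runs in polynomial time, that the unlabeled sample size (1) is the smallest possible, or that the dependence on $\kappa$ and $R$ is sharp.

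## Appendix

We use four published results.

- **Procrustes inequality** (Tu et al., 2016, Lemma 5.4). If $F$ and $F'$ have the same size and $F$ has full column rank, then $\min_O\|F'-FO\|_F\le C\|F'F'^T-FF^T\|_F/\sigma_{\min}(F)$, where $O$ is orthogonal.
- **Gaussian hypercontractivity** (see Janson, 1997). If $f=\sum_rf_r$ with $f_r$ in the Wiener chaos of order $r$, then $\|f\|_4^2\le\sum_r3^r\|f_r\|_2^2$.
- **Turán–Nazarov inequality** (Nazarov, 1993). Let $\Delta$ be a linear combination of $n$ functions $e^{i\lambda t}$ with real $\lambda$, and let $E$ be a subset of positive measure of an interval $I$. Then $\sup_I|\Delta|\le(C|I|/|E|)^{n-1}\sup_E|\Delta|$.
- **Sampling without replacement** (Hoeffding, 1963, Theorem 4). Let $X$ be the overlap of a fixed and a uniformly random $j$-subset of a $q$-set. Then $\mathbb Ee^{\lambda X}\le(1+(j/q)(e^\lambda-1))^j$.

Write $\mathcal N_\theta$ for the law of a jointly Gaussian pair $(v,Z)$ with $v\sim\mathcal N(0,I)$, $Z\sim\mathcal N(0,1)$ and $\mathbb E[vZ]=\theta$. Under this law,
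$$\mathbb E[e^{t^Tv-|t|^2/2}\mid Z]=e^{(t^T\theta)Z-(t^T\theta)^2/2}.$$
Comparing coefficients gives, for the Hermite polynomials and every multi-index $\alpha$,
$$\mathbb E[\mathrm{He}_\alpha(v)\mid Z]=\theta^\alpha\,\mathrm{He}_{|\alpha|}(Z).\tag{4}$$

### A. Proof of Theorem 1(a)

#### A.1. Removing the transforms

**Lemma 1.** *Assume (1). With probability at least $0.99$ over the unlabeled data, there are signed permutations $G_m$ for which the conditional law of all pairs $(v,y)$ is within total variation $0.01$ of the following ideal model. The pairs are independent, and in task $m$ we have $(v,Z)\sim\mathcal N_{G_m\theta(w)}$ and $y=\operatorname{sign}Z$.*

*Proof.* The coordinates of $x$ have variance at most $1+\kappa^2$. By Bernstein's inequality and a union bound, with probability $0.99$ all entries of all matrices $\widehat\Sigma_m-I-F_mF_m^T$ are at most $C\sqrt{\ln(eDM)/N}$ in absolute value. Work on this event and drop the index $m$.

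The entries of $\widehat F\widehat F^T-FF^T$ obey twice that bound, and at most $2pd^2$ of them are nonzero. Put $\varepsilon=d\sqrt{p\ln(eDM)/N}$. The Procrustes inequality gives an orthogonal $O$ with $\|\widehat F-FO\|_F\le C\varepsilon$. Since $\varepsilon$ is small, $\sigma_{\min}(\widehat F)\ge1/(2\kappa)$, and (2) is well defined.

The columns of $\widehat F$ are $d$-sparse, so by (F3) the columns $o_j$ of $O$ satisfy $\sum_jt_1(o_j)^2\le C\varepsilon^2$. A unit vector $o$ is within $\sqrt2\,t_1(o)$ of a signed coordinate vector. Hence $O$ is within $C\varepsilon<1$, in Frobenius norm, of a matrix $G^T$ whose columns are signed coordinate vectors. This matrix is invertible, so it is a signed permutation. From $\widehat F^+FO=I-\widehat F^+(\widehat F-FO)$ we get $\|\widehat F^+F-G\|_F\le C\varepsilon$.

Given $(\mathbf s,z)$, the numerator in (2) has law $\mathcal N(\widehat F^+F\mathbf s,4\kappa^2I)$. Replacing $\widehat F^+F$ by $G$ gives the ideal model, with $Z=z/\sqrt{1+|w|^2}$. The total Kullback–Leibler divergence is at most $Cn_t\varepsilon^2$. Pinsker's inequality and (1) finish the proof. □

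We now work in the ideal model, where it suffices to succeed with probability $0.95$.

#### A.2. Unbiased estimation from binary labels

**Lemma 2.** *Let $f$ be entire and $O(e^{|z|^2/5})$. There is a statistic $\widehat f$ of $L$ independent pairs $(v,\operatorname{sign}Z)$ such that, under $\mathcal N_\theta$ with any $|\theta|\le1$ and with $a=\theta/\sigma$,*
$$\mathbb E\widehat f=f(a),\qquad\operatorname{Var}\widehat f\le\mathbb E|f(a+\zeta)-f(a)|^2.$$

*Proof.* We first estimate a polynomial $f(\theta)$ from two pairs. For $f=\sum c_\alpha\theta^\alpha$ write $\|f\|^2=\mathbb E|f(\zeta)|^2=\sum\alpha!|c_\alpha|^2$. For odd $r$, the number
$$h_r=\mathbb E[\operatorname{sign}(Z)\mathrm{He}_r(Z)]=\sqrt{2/\pi}\,\mathrm{He}_{r-1}(0)$$
satisfies $h_r^2\ge2/\pi$. For $f$ homogeneous of degree $r\ge1$, set
$$\widehat f=\frac{y_1}{h_r}\sum_\alpha c_\alpha\mathrm{He}_\alpha(v_1)\quad(r\text{ odd}),\qquad\widehat f=\frac{y_2}{rh_1}\sum_jv_{2j}\,\widehat{\partial_jf}\quad(r\text{ even}).$$
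Extend this linearly, with constants estimating themselves.

By (4) and Euler's identity, $\mathbb E\widehat f=f(\theta)$. Both formulas give $\mathbb E|\widehat f|^2\le2\|f\|^2$; for the second we use $\sum_j\|\partial_jf\|^2=r\|f\|^2$. Estimates of different positive degrees of the same parity share the factor $y_1$ or $y_1y_2$, and are therefore orthogonal. For any polynomial it follows that
$$\operatorname{Var}\widehat f\le\mathbb E|\widehat f-f(0)|^2\le4\,\mathbb E|f(\zeta)-f(0)|^2\le4\,\mathbb E|f(\zeta)-f(\theta)|^2.$$

Write $f(\theta+z)-f(\theta)=g(z)=\sum_{r\ge1}g_r(z)$ in homogeneous parts. Then $g_r(\zeta)$ lies in the chaos of order $r$. The density of $\zeta-\theta$ relative to $\zeta$ has $L^2$ norm $e^{|\theta|^2}\le e$. By Cauchy–Schwarz and hypercontractivity,
$$\operatorname{Var}\widehat f\le4e\|g(\zeta)\|_4^2\le\sum_{r\ge1}36^r\|g_r\|^2 .$$
Equivalently, $\mathbb E|\widehat f|^2\le\mathbb E|f(\theta+6\zeta)|^2$. So $f\mapsto\widehat f$ is a contraction between two inner product spaces.

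A tensor product of such contractions is a contraction. Apply the product of $n=\lfloor L/2\rfloor$ copies, on disjoint pairs of examples, to the polynomial $f((\theta_1+\dots+\theta_n)/(n\sigma))$. The result has mean $f(a)$ and second moment at most $\mathbb E|f(a+\zeta)|^2$. Since $\mathbb Ef(a+\zeta)=f(a)$, the lemma holds for polynomials.

For entire $f$ of the stated growth, the Taylor polynomials converge in $L^2$ of the law of $\sqrt2\zeta$. They also converge in $L^2$ of the law of $a+\zeta$, whose relative density is bounded. Their estimates are therefore Cauchy under $\theta=0$; let $\widehat f$ be the limit. The law of the data under any $\theta$ has density at most $2^L$ relative to $\theta=0$. Hence the convergence holds under every $\theta$, and both conclusions pass to the limit. □

For invariant $f$, neither the mean nor the variance bound changes when $a$ is replaced by $G_ma$. This proves (3). The families $\overline{S_x}$ and $\overline{e_{r,u}}$ are continuous in mean square, and we use jointly measurable versions.

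#### A.3. Two deterministic inequalities

Let $a,b\in\mathcal B$ and $n=2s$. List the numbers $\pm a_j$, $j\le s$, as $\alpha_1\le\dots\le\alpha_n$, and define $\beta_1\le\dots\le\beta_n$ from $b$ in the same way. Put
$$\delta_i=\beta_i-\alpha_i,\qquad W^2=\sum_i\delta_i^2=2|a-b|^2,\qquad H(x)=\#\{\alpha_i\le x\}-\#\{\beta_i\le x\}.$$
The next lemma is a localized form of the comparison between the Wasserstein and Zolotarev distances in Rio (2009).

**Lemma 3.** *There is a $1$-Lipschitz function $g$ with $g(0)=0$, $\|g\|_1\le W^2/4$ and $|g(\alpha_i)|,|g(\beta_i)|\le|\delta_i|$ such that, for every even probability density $K$,*
$$\frac{W^2}4\le n\int x^2K(x)\,dx+\int g\,(H*K).\tag{5}$$

*Proof.* Let $I_i$ be the open interval between $\alpha_i$ and $\beta_i$, so that $H=\sum_i\operatorname{sign}(\delta_i)\mathbf 1_{I_i}$ almost everywhere. Both lists are sorted, so intervals with opposite signs are disjoint. Put $g(x)=\operatorname{sign}(\delta_i)\max_j\inf_{u\notin I_j}|x-u|$ for $x\in I_i$, and $g=0$ elsewhere.

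This function is $1$-Lipschitz. It vanishes at $0$, which lies in no $I_j$. By the ordering, no $I_j$ contains both $\alpha_i$ and $\beta_i$, which gives the bound at these points. Since $|g|$ is the maximum of tent functions of areas $\delta_j^2/4$, we have $\|g\|_1\le W^2/4$ and $\int gH=\sum_i\int_{I_i}|g|\ge W^2/4$.

Let $f'=g$. Taylor's formula gives $|f-f*K|\le\frac12\int x^2K$. Therefore
$$\int g\,(H-H*K)=\sum_i\big[f-f*K\big]_{\alpha_i}^{\beta_i}\le n\int x^2K.\qquad\square$$

Hundrieser et al. (2025) compare uniform atomic measures through the polynomials whose roots are the atoms. We use the same polynomials, but need constants that depend neither on $s$ nor on the range of the atoms.

**Lemma 4.** *Let $\Delta(t)=2\sum_j(\cos ta_j-\cos tb_j)$ and $\Omega=\int_0^T|\Delta(t)|\,dt/t$. If $\Omega\le1$, then $W^2\le CsT^{-2}\,\Omega^{1/s}$.*

*Proof.* By rescaling the points we may take $T=1$. If $\Omega=0$ then $W=0$, so assume $\Omega>0$. The Fourier transform of $H$ has modulus $|\Delta(t)/t|$.

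Let $K$ be the density proportional to $(\sin(x/4)/x)^4$. Its Fourier transform $\widetilde K$ is Lipschitz and supported in $[-1,1]$. Put $K^{(B)}(x)=BK(Bx)$. By (5) and the bound on $\|g\|_1$,
$$\|H*K^{(B)}\|_\infty\le\tfrac12\quad\Longrightarrow\quad W^2\le Cn/B^2.\tag{6}$$
Fourier inversion gives $\|H*K\|_\infty\le\Omega/\pi$, so $W^2\le Cn$. This proves the lemma when $\Omega\ge C_1^{-n}$, where $C_1$ is a large constant chosen below. Suppose now that $\Omega<C_1^{-n}$.

Let $P_\alpha(z)=\prod_i(z-\alpha_i)$ and define $P_\beta$ likewise. For $\operatorname{Im}z>0$ put $\Phi(z)=\int H(u)(z-u)^{-1}du$. Then $e^\Phi=P_\alpha/P_\beta$. The identity $(z-u)^{-1}=-i\int_0^\infty e^{it(z-u)}dt$ gives
$$|\Phi(z)|\le\int_0^\infty e^{-t\operatorname{Im}z}|\Delta(t)|\,\frac{dt}t.$$
We have $|\Delta|\le2\Omega$ on at least half of $[0,1]$. By the Turán–Nazarov inequality, $|\Delta(t)|\le2\Omega(Ct)^{2n}$ for $t\ge1$. On the line $\operatorname{Im}z=n$ it follows that $|\Phi|\le C^n\Omega\le1/2$, and hence $|P_\alpha/P_\beta-1|\le2C^n\Omega$.

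The function $(P_\alpha-P_\beta)(z)/P_\beta(z-2in)$ is analytic for $\operatorname{Im}z\le n$ and vanishes at infinity. On the boundary line its modulus is $|P_\alpha/P_\beta-1|$, so by the maximum principle it is bounded by $2C^n\Omega$ throughout. Take $y=C_1n\Omega^{1/n}\le n$. On the line $\operatorname{Im}z=y$,
$$|P_\alpha/P_\beta-1|\le2C^n\Omega\,(2n/y)^n=2(2C/C_1)^n.$$
Along this line $\Phi$ is continuous and tends to zero. It is thus the principal logarithm of $P_\alpha/P_\beta$, and $|\Phi|\le4(2C/C_1)^n$.

Now $-\operatorname{Im}\Phi(\cdot+iy)/\pi$ is the convolution of $H$ with the Poisson kernel, whose transform is $e^{-y|t|}$. Let $B=n/y$. We obtain $H*K^{(B)}$ from it by convolving with the function whose transform is $\widetilde K(t/B)e^{y|t|}$. After a dilation this transform is $\widetilde K(t)e^{n|t|}$, which is supported in $[-1,1]$ and is $Cne^n$-Lipschitz. By Cauchy–Schwarz and Plancherel, the function has $L^1$ norm at most $Cne^n$.

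For large $C_1$ the hypothesis of (6) therefore holds, and $W^2\le Cn\Omega^{2/n}$. □

#### A.4. Rules (i) and (ii)

For real $x$ and complex $z$, the formula for $K_T$ gives
$$|\Gamma(x+z)-\Gamma(x)|\le CT|z|\exp\big(4T|z|+|z|^2/8-x^2/16\big).$$
Hence (3) applies to $S_x$. The increments of its $p$ summands are independent and centered, so
$$\operatorname{Var}\overline{S_x}\le\frac{e^{CT^2}}M\Big(\sum_ie^{-(x-\alpha_i)^2/8}+pe^{-x^2/8}\Big).$$
The ratio of the sum over $i$ to $\rho_a(x)$ is at most $\max_i\exp(|x-\alpha_i|-(x-\alpha_i)^2/8)$. The integral of this maximum is at most $C$ times the number of intervals $[j,j+1)$, $j\in\mathbb Z$, that contain some $\alpha_i$. Since $\sum\alpha_i^2\le L$, that number is at most $C\min\{s,L^{1/3}\}$. Consequently
$$\mathbb EQ(a)\le se^{CT^2}\Big(\frac1{M(1+sL^{-1/3})}+\frac{p\,e^{-\tau^2/16}}{Ms^2}\Big).\tag{7}$$

Apply Lemma 3 with $b=\widehat a$ and $K=K_T$. We have $(H*K_T)(x)=S_x(a)-S_x(\widehat a)$, so
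$$\int_{|x|\ge\tau}\frac{(H*K_T)^2}{\rho_a+\rho_{\widehat a}}\le Q(a)+Q(\widehat a)\le2Q(a).$$
The value $|g(x)|$ is bounded by each of $|x|$, $|\delta_i|+|x-\alpha_i|$ and $|\delta_i|+|x-\beta_i|$. Hence $\int g^2(\rho_a+\rho_{\widehat a})\le C(W^2+s)$. The region $|x|<\tau$ contributes at most $2s\tau^2$ to (5), because $|H|\le2s$. By Cauchy–Schwarz,
$$W^2\le C\big(s/T^2+s\tau^2+\sqrt{(W^2+s)Q(a)}\big),$$
and therefore
$$W^2\le C\big(s/T^2+s\tau^2+Q(a)+\sqrt{sQ(a)}\big).$$

We bound $Q(a)$ with probability $0.95$ by (7) and Markov's inequality.

Under rule (i), $\nu=Ms^2/p$ and $Q(a)\le Cs$. Hence $W^2\le Cs\ln(e/\nu)$.

Under rule (ii), $Q(a)\le Cs\nu^{-1/2}$ if $c_*$ is small, so $W^2\le Cs/\ell$. In this range $k\asymp\ell$, $\ln(ep/k)\ge c\ell$ and $\nu^{1/s}\le C$. Thus $1/\ell\le C\psi(\nu)$.

#### A.5. Rules (iii) and (iv)

We apply Lemma 4 with $b=\widehat a$ and $T=JU$. By minimality,
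$$\sum_{r\le J}\int_0^U|e_{r,u}(a)-e_{r,u}(\widehat a)|\,\frac{du}u\le2\Psi(a).\tag{8}$$
A Taylor expansion shows that
$$\mathbb E|\cos u(a_j+\zeta_j)-\cos ua_j|^2\le e^{u^2}-1\le u^2e^{u^2}.\tag{9}$$

Under rule (iii), (3) and (9) give $\operatorname{Var}\overline{e_{1,u}}\le pu^2e^{u^2}/M$, and (8) gives $\Omega\le4\Psi(a)$. Since $p/M\le s^2/\nu$, we have $\Omega\le C^s\nu^{-1/2}$ with probability $0.95$. This is at most $1$ because $\ell>C_*s$. Lemma 4 gives $W^2\le C\nu^{-1/(2s)}$. Here $k=s$ and $\ln(ep/s)\ge cs$, so this is at most $Cs\psi(\nu)$.

Under rule (iv), put $\xi=J\ln(ep/J)=JU^2$. The expression $J\ln(ep/J)$ increases on $[1,p]$. Hence $p$, $2^J$, $\binom{p+J}J$ and $\binom pr$ for $r\le J$ are all at most $e^{C\xi}$.

By (9) and independence, a product of $r$ factors $1-\cos u(a_j+\zeta_j)$ with distinct $j$ has variance at most
$$(3+e^{u^2})^r-4^r\le u^2(8e^{u^2})^r.$$
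Sum the standard deviations over the $\binom pr$ products and use (3). This gives $\mathbb E\Psi(a)\le e^{C\xi}M^{-1/2}$.

We next pass from frequency $u$ to frequency $Ju$. Let $x_j=1-\cos ub_j\in[0,2]$ and $E_b(z)=\prod_j(1-zx_j)$. The coefficients of $E_b$ are $(-1)^re_{r,u}(b)$, and those of $-E_b'/E_b$ are the power sums $\sum_jx_j^r$. With $V=E_a-E_b$,
$$\frac{E_a'}{E_a}-\frac{E_b'}{E_b}=\frac{V'}{E_a}-V\frac{E_b'}{E_aE_b}.$$
The series $1/E_a$ and $E_b'/(E_aE_b)$ are dominated coefficientwise by $2p(1-2z)^{-p-1}$, whose first $J$ coefficients are at most $e^{C\xi}$. So the power sums of order at most $J$ differ between $a$ and $b$ by at most $e^{C\xi}\sum_{r\le J}|e_{r,u}(a)-e_{r,u}(b)|$.

We also have $\cos(Jub_j)=\mathcal T_J(1-x_j)$, where $\mathcal T_J$ is the Chebyshev polynomial. The absolute values of the coefficients of $\mathcal T_J(1-x)$ sum to $\mathcal T_J(2)\le4^J$. Therefore
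$$|\Delta(Ju)|\le e^{C\xi}\sum_{r\le J}|e_{r,u}(a)-e_{r,u}(b)|.$$
By (8) and $M\ge\nu/p$, we have $\Omega\le e^{C\xi}\nu^{-1/2}$ with probability $0.95$, where $C$ does not depend on $C_*$. Since $\xi\le\min\{s,\ell/C_*\}$, a large $C_*$ gives $\Omega\le1$ and $\Omega^{1/s}\le C\nu^{-1/(2s)}$.

It remains to bound $T$. The function $J\ln(ep/J)$ at most doubles when $J$ increases by one, and it equals $p$ at $J=p$. Maximality of $J$ thus gives $\xi\ge k/(2C_*)$. From $ep/\xi=e^{U^2}/U^2\ge e^{U^2/2}$ we get $U^2\le C\ln(ep/k)$. Hence $T^2=\xi^2/U^2\ge ck^2/\ln(ep/k)$. Since $k\ge\ln(ep)$ under rule (iv), Lemma 4 gives $W^2\le Cs\psi(\nu)$.

This proves part (a). □

### B. Proof of Theorem 1(b)

Fix admissible $F_m$ and replace them by $F_mG_m$, where the $G_m$ are independent uniform signed permutations. These transforms are admissible, and the law of the unlabeled data depends neither on the $G_m$ nor on $w$. It suffices to bound the error probability averaged over the $G_m$.

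Give the estimator $v=G_m\mathbf s$ and $Z=z/\sqrt{1+|w|^2}$ for every labeled example. From these it can simulate $(x,y)$. In this section put $\theta=w/\sqrt{1+|w|^2}$. Each task then consists of $L$ draws from $\mathcal N_{G\theta}$ with one random $G$; call its law $P_\theta$.

The map $w\mapsto\theta$ is $1$-Lipschitz and commutes with signed permutations. It is therefore enough to prove the bound for estimating an $s$-sparse $\theta$ with $|\theta|\le1/2$.

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $Mh^2(P_\theta,P_{\theta'})\le0.01$, the laws of the $M$ tasks are within total variation $0.1$. Every test between them then has average error at least $0.45$.

#### B.1. A Hellinger bound

We work in $\mathbb R^q$, and let $G$ be uniform on a group $\mathcal G$ that is either the permutations or the signed permutations. Let $\lambda_\theta$ be the density of $\mathcal N_\theta^{\otimes L}$ relative to $\mathcal N_0^{\otimes L}$, and let $\Lambda_\theta=\mathbb E_G\lambda_{G\theta}$. Norms and other expectations are taken under $\theta=0$.

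By (4), the density of one pair is $\sum_\alpha\theta^\alpha\mathrm{He}_\alpha(v)\mathrm{He}_{|\alpha|}(Z)/\alpha!$. This has two consequences. First, $\mathbb E\lambda_\theta\lambda_{\theta'}=(1-\theta^T\theta')^{-L}$. Second, $\Lambda_\theta=\sum_r\Lambda_\theta^{(r)}$, where $\Lambda^{(r)}_\theta$ lies in the chaos of order $2r$ and its coefficients are homogeneous $\mathcal G$-invariant polynomials of degree $r$ in $\theta$. This is the analogue of the moment expansion of Bandeira et al. (2017).

Suppose that $\theta$ is $j$-sparse, its squared entries are at most $A/L$, and $|\theta|^2\le1/2$. Then $(1-\theta^TG\theta)^{-L}\le e^{2AX}$, where $X$ is the overlap of the supports. Hence
$$\mathbb E\Lambda_\theta^2\le\exp\big(j^2(e^{2A}-1)/q\big).\tag{10}$$

**Lemma 5.** *Let $1\le j\le q$, $L\ge j\ln^2(eq)$, $A=\min\{j,\ln(eq/j)\}/400$ and $0<\varepsilon\le1/9$. Let $\theta,\theta'$ be $j$-sparse with squared entries at most $\varepsilon A/L$. If all $\mathcal G$-invariant polynomials of degree less than $2k$ agree at $\theta$ and $\theta'$, where $k\ge1$, then*
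$$h^2(P_\theta,P_{\theta'})\le C^j(9\varepsilon)^{2k}/q.$$

*Proof.* We have
$$h^2\le\mathbb E\frac{(\Lambda_\theta-\Lambda_{\theta'})^2}{\Lambda_\theta}\le\|\Lambda_\theta-\Lambda_{\theta'}\|_4^2\,(\mathbb E\Lambda_\theta^{-2})^{1/2}.$$

*The first factor.* The number $x=j^2e^{2A}/q$ is at most $ej$ and at most $j^2e^j/q$. By (10),
$$\sum_{r\ge1}\|\Lambda^{(r)}_{\theta/\sqrt\varepsilon}\|_2^2\le xe^x\le C^j/q,$$
and the same holds for $\theta'$. The terms with $r<2k$ cancel in $\Lambda_\theta-\Lambda_{\theta'}$. Hypercontractivity and homogeneity give
$$\|\Lambda_\theta-\Lambda_{\theta'}\|_4^2\le\sum_{r\ge2k}9^r\|\Lambda_\theta^{(r)}-\Lambda_{\theta'}^{(r)}\|_2^2\le4(9\varepsilon)^{2k}C^j/q.$$

*The second factor.* We show that $\mathbb E\Lambda_\theta^{-2}\le C^j$. By convexity we may fix the signs, so let $\mathcal G$ be the permutations. Put $t=|\theta|^2$, which we may assume is positive. Then $t\le jA/L\le1/400$ and $Lt^2\le j$.

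Let $\mathbf Z\in\mathbb R^L$ collect the responses, and rotate the $L$ examples so that $\mathbf Z$ lies along the first axis. Under the parameter $G\theta$ and given $\mathbf Z$, the rotated feature vectors are independent with covariance $I-G\theta\theta^TG^T$. The first, $Y$, has mean $|\mathbf Z|G\theta$, and the others have mean zero. Accordingly $\lambda_{G\theta}=\lambda'_G\lambda''_G$, where $\lambda'_G$ depends on $(Y,\mathbf Z)$ and $\lambda''_G$ on the other $L-1$ vectors.

With $X=Y^TG\theta$ and $\omega=|\mathbf Z|/(1-t)$, direct calculation gives
$$\lambda'_G=(1-t)^{-1/2}\exp\frac{2|\mathbf Z|X-X^2-t|\mathbf Z|^2}{2(1-t)}\ge e^{\omega X-X^2-t\omega^2/2},$$
$$\mathbb E(\lambda''_G)^{-2}=\Big(\frac{(1-t)^3}{1-3t}\Big)^{(L-1)/2}\le e^{CLt^2}\le C^j.$$
Let $\Lambda'=\mathbb E_G\lambda'_G$. The two groups of variables are independent under $\theta=0$. Jensen's inequality with weights proportional to $\lambda'_G$ therefore gives $\mathbb E\Lambda_\theta^{-2}\le C^j\,\mathbb E\Lambda'^{-2}$.

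Put $\delta=8t$ and $\omega'=(1-\delta)\omega\le|\mathbf Z|$, and define
$$\mu=\mathbb E_Ge^{\omega'X-t\omega'^2/2},\qquad B=\mathbb E_Ge^{X^2/\delta}\ge1.$$
Hölder's inequality gives $\mathbb E_Ge^{\omega'X}\le(\mathbb E_Ge^{\omega X-X^2})^{1-\delta}B^\delta$. Thus $\Lambda'\ge e^{-\delta t\omega^2/2}(\mu B^{-\delta})^{1/(1-\delta)}$, and
$$\Lambda'^{-2}\le e^{8t^2\omega^2}(1+\mu^{-3})B^{1/3}.$$
Here $\mathbb Ee^{24t^2\omega^2}\le e^{CLt^2}\le C^j$. Also $\mathbb EB\le2$, because $X\sim\mathcal N(0,t)$. By Hölder's inequality with three equal exponents, it remains to show that $\mathbb E\mu^{-9}\le C^j$.

Let $\theta_1,\dots,\theta_j$ include the nonzero entries of $\theta$. To place them uniformly, choose $j$ disjoint random blocks of $n=\lfloor q/j\rfloor$ coordinates, and then one coordinate from each block. This writes $\mu$ as an average of products $\prod_{i\le j}\mu_i$. Given $\mathbf Z$, the $\mu_i$ are independent, and each is a mean of $n$ independent copies of $e^{b_iY_1-b_i^2/2}$, where $b_i=\omega'\theta_i$.

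Conditionally on $\mathbf Z$, Chebyshev's inequality gives $\mathbb P(\mu_i<1/2)\le4e^{b_i^2}/n$, and Jensen's inequality gives $\mathbb E\mu_i^{-18}\le e^{171b_i^2}$. By Cauchy–Schwarz, $\mathbb E\mu_i^{-9}\le2^9+2n^{-1/2}e^{86b_i^2}$. Since $b_i^2\le A|\mathbf Z|^2/L$, convexity yields
$$\mathbb E\mu^{-9}\le C^j\big(1+n^{-j/2}\,\mathbb Ee^{86Aj|\mathbf Z|^2/L}\big)\le C^j\big(1+n^{-j/2}e^{172Aj}\big)\le C^j.$$
The last step uses $e^{172A}\le(eq/j)^{1/2}\le(2en)^{1/2}$. □

#### B.2. Building blocks

We match moments with Chebyshev nodes, as in Kong & Valiant (2017). For an integer $k\ge1$ and $1\le i\le k$, let
$$\varphi_i=\frac{(2i-1)\pi}{4k},\qquad\varphi_i'=\varphi_i+\frac{(-1)^i\pi}{12k},\qquad u_i=\cos\varphi_i,\qquad u_i'=\cos\varphi'_i.$$
Both $u$ and $u'$ are positive and decreasing. The numbers $\pm u_i$ are the roots of $\mathcal T_{2k}$, and the numbers $\pm u'_i$ are the roots of $\mathcal T_{2k}-1/2$. By Newton's identities, their power sums of order less than $2k$ agree.

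Consequently, in degrees less than $2k$, the signed-permutation invariants agree at $u$ and $u'$, and the permutation invariants agree at $(u,-u)$ and $(u',-u')$. This remains true after padding with zeros. For $i>k/2$ we have $|u_i-u'_i|\ge\pi/(24k)$, so $|u-u'|^2\ge c/k$.

We will exchange blocks one at a time while revealing part of $G$. Revealing information can only increase the Hellinger distance. Suppose that after this the parameter is $\theta_0+\vartheta$, where $\theta_0$ is known, $|\theta_0|\le1/2$, $\vartheta\perp\theta_0$, and $\vartheta$ is supported in a known set of $q$ coordinates. The invertible substitution
$$Z\mapsto\frac{Z-\theta_0^Tv}{\sqrt{1-|\theta_0|^2}}\tag{11}$$
gives the same model with parameter $\vartheta/\sqrt{1-|\theta_0|^2}$. The remaining coordinates become independent noise, and the squared entries of $\vartheta$ grow by a factor less than $2$.

#### B.3. The three constructions

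Put $\nu_1=Ms^2/p\ge\nu$.

**Equal weights.** Suppose $\nu\le1$, so that $\nu=\nu_1$. We use the usual sparse detection argument (Ingster et al., 2010). Define $A$ by $e^{2A}=1+1/(100\nu)$, and let $\theta$ have $s$ entries equal to $\sqrt{A/L}$. Since $\nu\ge1/p$, the assumption on $L$ gives $|\theta|\le1/2$.

By (10), $\chi^2(P_\theta^{\otimes M},P_0^{\otimes M})\le e^{1/100}-1$, so the total variation is below $0.1$. Since $\operatorname{dist}^2(\theta,0)\ge cs\ln(e/\nu)/L$, the bound follows.

**One cluster at the origin.** Suppose $\nu_1>1$. Take
$$k=\min\{s,\lceil\ln(e\nu_1)\rceil\},\qquad b=\lceil s/(2k)\rceil,\qquad q=p-(b-1)k.$$
Then $bk\le s$ and $q\ge\max\{k,p/2\}$. Let $A$ be as in Lemma 5 with $j=k$, and let $\gamma^2=\varepsilon A/(2L)$. Form $\theta$ from $b$ copies of $\gamma u$ and $\theta'$ from $b$ copies of $\gamma u'$. These vectors, and those that mix the two kinds of block, have norm at most $1/2$.

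Pass from $\theta$ to $\theta'$ in $b$ steps. At each step, reveal the positions and signs of the other $b-1$ blocks, apply (11), and use Lemma 5 for signed permutations. The triangle inequality gives
$$Mh^2(P_\theta,P_{\theta'})\le Mb^2(C\varepsilon)^{2k}/p\le\nu_1(C\varepsilon)^{2k}.$$
This is at most $0.01$ for $\varepsilon=c\nu_1^{-1/(2k)}$. Also $\nu_1^{-1/(2k)}\asymp\nu_1^{-1/(2s)}$, because either $k=s$ or both are of constant order. Therefore
$$\operatorname{dist}^2(\theta,\theta')\ge cb\gamma^2/k\ge cs\,\psi(\nu_1)/L.\tag{12}$$
This proves the bound when $\nu=\nu_1$.

**Many separated clusters.** In the remaining case, $\nu=M(1+sL^{-1/3})>1$ and $\nu<\nu_1\le s\nu$. Now take $k=\lceil\ln(e\nu)\rceil$ and $b=\lceil\nu^2\rceil$.

If $s<4kb$, then $s\le C\nu^3$. It follows that $\ln(e\nu_1)\asymp\ln(e\nu)$ and $\nu_1^{1/s}\asymp\nu^{1/s}$. Thus $\psi(\nu_1)\asymp\psi(\nu)$, and (12) suffices.

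Otherwise let $I=\lfloor s/(4kb)\rfloor\ge1$. Take $j=2k$ and $q=2k(b+1)\le s$ in Lemma 5, so that $A\asymp k$, and let $\gamma^2=\varepsilon A/(2L)$. Build $\theta$ from clusters $i=1,\dots,I$. Cluster $i$ has $2kb$ entries equal to $3i\gamma$, together with $b$ blocks of length $2k$. According to a bit attached to the cluster, these blocks all equal $3i\gamma\mathbf 1+\gamma(u,-u)$ or all equal $3i\gamma\mathbf 1+\gamma(u',-u')$. Since $\nu\ge sL^{-1/3}$,
$$|\theta|^2\le16sI^2\gamma^2\le\frac{\varepsilon s^3}{L\nu^4}\le\varepsilon.$$

To flip one bit, exchange the $b$ blocks of its cluster in turn. At each step, reveal all signs, and reveal the positions of all entries except the current block and the $2kb$ constant entries of that cluster. The perturbation $\gamma(u,-u)$ or $\gamma(u',-u')$ is then uniformly permuted over $q$ known coordinates. It sums to zero, so it is orthogonal to the known part of the parameter, which is constant on those coordinates once the signs are undone.

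By (11) and Lemma 5 for permutations, flipping one bit gives
$$Mh^2\le Mb^2(C\varepsilon)^{2k}\le4\nu^5(C\varepsilon)^{2k}\le0.01$$
when $\varepsilon$ is a small constant.

We finish with Assouad's argument. Draw the bits uniformly. Each cluster occupies a fixed set of ranks in the sorted vector. Decode its bit by comparing the sorted absolute values of the estimate, on those ranks, with the two candidates. Each wrong bit contributes at least $cb\gamma^2/k$ to the squared distance.

Each bit is wrong with probability at least $0.45$. Hence at least $I/10$ bits are wrong with probability at least $0.35/0.9>1/3$. On that event the squared distance is at least
$$cIb\gamma^2/k\ge cs/(Lk)\ge cs\,\psi(\nu)/L.\qquad\square$$

### C. Proof of Theorem 2

Work in the ideal model of Lemma 1, and let $Y_m=\sqrt{\pi/2}\,L^{-1}\sum_iy_{mi}v_{mi}$. By (4), its mean is $G_m\theta(w)$. Since $|yv_j|=|v_j|$, its coordinates are means of sub-Gaussian variables and have variance at most $\pi/(2L)$.

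With probability $0.99$, all coordinates in all tasks are within $C\sqrt{\ln(epM)/L}$ of their means. On this event, by the separation assumption, the $j$-th largest absolute entry of $Y_m$ for $j\le s$ is the correctly signed coordinate that belongs to the $j$-th largest magnitude in $\theta(w)$.

Average these $s$ order statistics over the tasks. On the same event, the result coincides with an average of independent unbiased vectors, whose mean squared error is at most $\pi s/(2n_t)$. Project it onto the image of the ball of radius $R$ under $\theta(\cdot)$, and apply $\theta^{-1}$. Markov's inequality completes the proof. □
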